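\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{On the Complexity of Low-Rank Matrix Approximation:\\ Least Squares Is the Only Tractable Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best low-rank approximation of a matrix in the least-squares sense is given by the singular value decomposition. Gillis and Vavasis proved that the problem becomes NP-hard for the component-wise $\ell_0$ and $\ell_1$ losses, and asked about other $\ell_p$ losses and other ranks. We prove that hardness is the rule. Let $f$ be any function of the residual that vanishes at zero and does not decrease as the residual moves away from zero. Unless $f$ is a multiple of the square or vanishes on a half-line, low-rank approximation with the loss $f$ is NP-hard, for $n\times n$ matrices and every rank from $1$ to $n-n^{\gamma}$, where $\gamma>0$ is arbitrary. No convexity, symmetry or continuity is assumed. For the $\ell_1$-norm we also settle the remaining ranks. Rank $\min(m,n)-1$ is the only tractable one, and for every rank from $2$ to $\min(m,n)-2$ the problem is complete for the existential theory of the reals.
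\end{abstract}

\section{Introduction}

Fitting a matrix of low rank to a table of data is the computation behind principal component analysis (PCA) and its many variants. For $M\in\R^{m\times n}$, a target rank $r\ge1$ and a function $f$ that prices the error in one entry, the problem is
\begin{equation}\label{flra}
\opt_f(M,r)\;=\;\inf_{\rank(X)\le r}\ \sum_{i,j} f(M_{ij}-X_{ij}).
\end{equation}
We call it $f$-LRA. A \emph{loss} is a function $f:\R\to[0,\infty)$ with $f(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Examples are $|z|^p$, the indicator of $z\neq0$, and the Huber, Tukey, Cauchy and quantile losses. The first two give $\ell_p$-LRA and $\ell_0$-LRA; the latter is also known as robust PCA or matrix rigidity. We write $\opt_1$ when $f(z)=|z|$.

Two kinds of losses are easy. A loss is \emph{trivial} if it vanishes on one of the two half-lines; a suitable constant matrix then has cost zero. It is \emph{quadratic} if $f(z)=cz^2$ with $c>0$; the singular value decomposition (SVD) then solves \eqref{flra}. Least squares is sensitive to outliers, so one would like to have some other loss for which a global optimum can be computed. Earlier work bearing on this question falls into two groups.
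\begin{enumerate}
\item \emph{Hardness for particular losses.} Gillis and Vavasis~\cite{GV} proved that $\ell_0$-LRA and $\ell_1$-LRA are NP-hard for $r=1$, and Song, Woodruff and Zhong~\cite{SWZ17} strengthened the gap for $\ell_1$. Rank one is also NP-hard for weighted least squares~\cite{GG} and for the maximum norm~\cite{GS}. Ban et al.~\cite{Ban} proved that, for $r=\min(m,n)-1$, $\ell_p$-LRA is NP-hard to approximate when $p>2$, and hard under the Small Set Expansion Hypothesis when $1<p<2$. We know of no hardness result at fixed rank for a finite $p\notin\{0,1\}$.
\item \emph{Algorithms.} At fixed rank there are polynomial-time approximation schemes for $0<p<2$~\cite{Ban}, for $p=0$~\cite{CA} and for even $p$~\cite{ABH}. The question of which general losses admit efficient algorithms is raised in~\cite{SWZ19}, where it is studied for column subset selection. For $r=\min(m,n)-1$, $\ell_1$-LRA is solved exactly by linear programming~\cite{BD}.
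\end{enumerate}

The rank-one proofs in~\cite{GV} rest on the fact that an optimal solution can be taken to be discrete. Nothing of the kind is available for a general loss. We use a different mechanism, which the next example shows in its simplest form.

\begin{example}\label{ex}
Suppose that an entry of $M$ equals $a$ or $-a$ with equal probability, and that we approximate it by $x$. For $f(z)=z^2$ the expected loss is $a^2+x^2$, so the noise only adds a constant. For $f(z)=z^4$ it is $a^4+6a^2x^2+x^4$. For small $x$ this is a least-squares term with \emph{weight} $6a^2$. By choosing the noise in each entry we can therefore choose weights, and the weights can encode a graph.
\end{example}

\subsection{Contribution and outline of the paper}

Our main result is that \emph{$f$-LRA is NP-hard for every loss that is neither trivial nor quadratic}. This holds for rank one (Theorem~\ref{thone}) and for every rank up to $n-n^\gamma$ (Theorem~\ref{thall}). Altering $z^2$ on an arbitrarily short interval is thus enough to lose tractability. The special case $f(z)=|z|^p$ answers the question on $\ell_p$-LRA in the conclusion of~\cite{GV} for all finite $p$.

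We also answer the question in~\cite[Section~5]{GV} of whether $\ell_1$-LRA is hard when the rank depends on the dimensions, and in particular for $r=\min(m,n)-2$. It is NP-hard for all $1\le r\le\min(m,n)-2$, and $\ER$-complete for all $2\le r\le \min(m,n)-2$ (Theorem~\ref{thl1}). Here $\ER$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals. The $\ER$-hardness of $\ell_p$-LRA is listed as problem A-Open8 in~\cite{SCM}; we settle it for $p=1$ and $p=0$.

Section~\ref{secblock} replaces random entries by deterministic blocks. Section~\ref{secone} treats rank one. Section~\ref{sectwo} proves that $\ell_1$-LRA of square matrices is NP-hard for $r=n-2$, and Section~\ref{secer} contains the $\ER$-hardness proofs. Section~\ref{sechigh} extends these results to the other ranks.

We write $\avg(Z)$ for the mean of the entries of $Z$. Inside $\avg$, functions, products and powers act entrywise. We use twice the theorem of Motzkin and Straus~\cite{MS}: if $A$ is the adjacency matrix of a graph with clique number $\omega$, then
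\begin{equation}\label{ms}
\max\Big\{x^TAx \;:\; x\ge0,\ \sum_i x_i=1\Big\}=1-1/\omega .
\end{equation}
Continuous formulations of the clique number have served before in hardness proofs for low-rank problems; see, e.g.,~\cite{HL,Van}.

\section{Deterministic blocks that imitate random entries}\label{secblock}

In~\cite{GV}, a Hadamard block plays the role of a zero entry in a $\{-1,+1\}$ matrix. We extend this idea to blocks that, against every rank-one matrix and every bounded loss, behave like samples from a prescribed distribution.

\begin{lemma}\label{lemblock}
Let $q$ be a prime, $N=q^2$ and $a_0,\dots,a_{q-1}\in\R$. Define the $N\times N$ matrix $B$, indexed by $\alpha,\beta\in\mathbb{Z}_q^2$, by $B_{\alpha\beta}=a_\ell$ where $\ell=\alpha_1\beta_1+\alpha_2+\beta_2 \bmod q$. For every loss $\varphi$ bounded by $F$ and every $X$ of rank at most one,
\[
\Big|\avg\varphi(B-X)-\frac1q\sum_{\ell}\avg\varphi(a_\ell-X)\Big|\le \frac{2F(1+\log_2N)}{\sqrt q}.
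\]
\end{lemma}

\begin{proof}
Let $D_\ell$ be the indicator matrix of the positions with label $\ell$, minus $1/q$ in every entry. Each row of the indicator matrix is a line of the plane $\mathbb{Z}_q^2$, and two distinct rows meet in one point if $\alpha_1\ne\alpha_1'$ and in none otherwise. Hence the rows of $D_\ell$ sum to zero, and $D_\ell D_\ell^T$ is $qI$ minus the indicator matrix of $\alpha_1=\alpha_1'$. The latter is positive semidefinite, so $\|D_\ell\|_2\le\sqrt q$. Since the rows sum to zero, the difference to be bounded equals
\[
-\frac1{N^2}\sum_\ell\int_0^F\ \sum_\alpha\ \sum_{\beta:\ \varphi(a_\ell-X_{\alpha\beta})\le s}(D_\ell)_{\alpha\beta}\ ds .
\]
Write $X=uv^T$ and sort the columns by the value of $v_\beta$. The innermost sum then runs over an interval. As in the Rademacher--Menshov inequality, we split it into dyadic intervals, using at most two of each of the at most $1+\log_2N$ lengths. The dyadic intervals $J$ of one length are disjoint, so
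\[
\sum_\alpha\max_J|(D_\ell\mathbf 1_J)_\alpha|\le\sqrt N\Big(\sum_J\|D_\ell\mathbf 1_J\|_2^2\Big)^{1/2}\le N\sqrt q .
\]
The total is at most $N^{-2}\cdot qF\cdot2(1+\log_2N)\cdot N\sqrt q$.
\end{proof}

\section{Rank-one approximation with an arbitrary loss}\label{secone}

In this section we show that every non-quadratic loss that is continuous on at least one side of zero produces two different weights, in the sense of Example~\ref{ex} (Lemma~\ref{lemkernel}). We then show that an arbitrarily small difference of weights reveals the clique number of a graph (Lemma~\ref{lemclique}). Losses that jump on both sides of zero are handled directly in the proof of Theorem~\ref{thone}.

For $\rho>0$, let $k_\rho$ be the probability density proportional to $\max(0,1-z^2/\rho^2)^5$. A \emph{kernel} is a translate of some $k_\rho$. For a loss $\varphi$ and a kernel $\mu$, put
\[
\varphi^\mu(x)=\int\varphi(a-x)\mu(a)\,da=\int\varphi(z)\mu(z+x)\,dz .
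\]
This function is of class $C^4$. If $\varphi$ is bounded, so are $\varphi^\mu$ and its first four derivatives. The \emph{truncation} of $f$ at $L$ is the bounded loss $\varphi(z)=f(\max(-L,\min(z,L)))$. It satisfies $\varphi\le f$, with equality on $[-L,L]$.

\begin{lemma}\label{lemkernel}
Let $f$ be a loss that is neither trivial nor quadratic, with $f(0^-)=0$. There are a number $L$, kernels $\mu_0,\mu_1$ supported in $[3-L,L-3]$ and $c_0>0$ with the following property. If $\varphi$ is the truncation of $f$ at $L$, then $g=\varphi^{\mu_0}$ and $\psi=\varphi^{\mu_1}-\varphi^{\mu_0}$ satisfy
\[
g(x)-g(0)\ge c_0\min(x^2,1)\quad\text{for all }x,\qquad\text{and}\qquad\psi''(0)\ne0 .
\]
\end{lemma}

\begin{proof}
There are two kernels $\mu,\mu'$ with $(f^{\mu})''(0)\ne(f^{\mu'})''(0)$. Otherwise, for some $c$, the function $f^{k_\rho}(x)-cx^2$ would be affine for every $\rho$. Letting $\rho\to0$, we would find that $f$ agrees with a polynomial of degree at most two at its points of continuity, hence on $\R\setminus\{0\}$ by monotonicity. Since $f\ge0$ and $f(0^-)=0$, this polynomial would be $cz^2$, which is excluded.

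Choose $R$ with $f(\pm R/2)>0$, and $L$ such that $[3-L,L-3]$ contains $[-2R,2R]$ and the supports of $\mu$ and $\mu'$. Let $k=k_R$ and $G=\varphi^{k}$. We show that $G$ has a unique, nondegenerate minimum. (That log-concave smoothing preserves unimodality goes back to Ibragimov~\cite{Ib}.) The distributional derivative of $\varphi$ is $\nu_+-\nu_-$, where $\nu_-$ and $\nu_+$ are finite nonnegative measures on $(-\infty,0)$ and $[0,\infty)$, with $\nu_-((-R,0))>0$ and $\nu_+([0,R))>0$. Integration by parts gives
\[
G'=I_--I_+,\qquad I_\pm(x)=\int k(z+x)\,d\nu_\pm(z).
\]
We have $I_->0$ on $[0,R]$ and $I_+>0$ on $(-R,0]$, while $I_+=0$ on $[R,\infty)$ and $I_-=0$ on $(-\infty,-R]$. In particular $G'(R)>0$. For $x=-R+h$ with $0<h\le R/2$,
\[
G'(x)\le k(x)\big(\nu_-((-h,0))-\nu_+([0,R))\big),
\]
which is negative for small $h$. So $G'$ has a zero in $(-R,R)$, and at any such zero $x$ we have $I_-(x)=I_+(x)>0$. The function $\lambda=k'/k$ is strictly decreasing on $(-R,R)$. Therefore, at such a zero,
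\[
G''(x)=\int(\lambda k)(z+x)\,d\nu_-(z)-\int(\lambda k)(z+x)\,d\nu_+(z)>\lambda(x)\big(I_-(x)-I_+(x)\big)=0 .
\]
Hence $G'$ has exactly one zero $x_0$ in $(-R,R)$, $G''(x_0)>0$, and $G$ is monotone on each side of $x_0$. Take $\mu_0(a)=k(a+x_0)$, so that $g(x)=G(x+x_0)$; the first claim follows. Truncation does not change the second derivatives at zero of $f^\mu$ and $f^{\mu'}$. One of them differs from $g''(0)$, and we take the corresponding kernel as $\mu_1$.
\end{proof}

Let $c_2=g''(0)/2>0$ and $\kappa=\psi''(0)/2\ne0$. In the rest of this section, implied constants depend only on $f$. Let $A$ be the adjacency matrix of a graph with $d$ vertices and clique number $\omega$, where $d$ is larger than a suitable constant. Set
\[
t=d^{-30},\qquad\delta=t^2,\qquad\varepsilon=t^3 .
\]
We use matrices of order $n=2dN$, indexed by triples $(i,\sigma,\alpha)$ with $1\le i\le d$, $\sigma=\pm1$ and $1\le\alpha\le N$. In row $(i,\sigma,\alpha)$ and column $(j,\sigma',\beta)$, define
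\[
S=\begin{cases}\sigma\sigma'&\text{if }i=j,\\0&\text{otherwise,}\end{cases}
\qquad
W=\begin{cases}A_{ij}&\text{if }\kappa<0,\\1-A_{ij}&\text{if }\kappa>0.\end{cases}
\]
In both cases $\kappa W=\kappa_+-|\kappa|A_{ij}$, where $\kappa_+=\max(\kappa,0)$. If each entry of the input were $\delta S$ plus a noise with density $(1-\varepsilon W)\mu_0+\varepsilon W\mu_1$, the expected mean loss of $X$ would be
\[
\Phi(X)=\avg\big(g(X-\delta S)+\varepsilon W\psi(X-\delta S)\big).
\]
The matrix $S$ has a whole sphere of best rank-one approximations in the least-squares sense, and the weights $W$ break the tie. The signs $\sigma,\sigma'$ cancel the linear and cubic terms, which would otherwise be larger than the effect of the weights.

\begin{lemma}\label{lemclique}
Let $\Phi_0=g(0)+\varepsilon\psi(0)\avg(W)+(c_2t^4+\kappa_+t^7)(d-1)/d^2$. Uniformly in $N$,
\[
\inf_{\rank(X)\le1}\Phi(X)=\Phi_0-\frac{|\kappa|t^7}{d^2}\Big(1-\frac1\omega\Big)+O(t^8d^{24}),
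\]
and this value is reached, up to the error term, by a matrix with entries in $[-1,1]$.
\end{lemma}

\begin{proof}
If the entries of $Y$ are $O(d^6)$ and $Z=Y-S$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{split}
\Phi(\delta Y)={}&g(0)+\varepsilon\psi(0)\avg(W)+c_2t^4\avg(Z^2)+\psi'(0)\,t^5\avg(WZ)\\
&+\tfrac16g'''(0)\,t^6\avg(Z^3)+\kappa t^7\avg(WZ^2)+O(t^8d^{24}).
\end{split}
\end{equation}

\paragraph{Step 1: upper bound.}
For a unit vector $y\in\R^d$, let $Y_y$ be the rank-one matrix with entries $\sigma\sigma'y_iy_j$. For $Y=Y_y$ we have $\avg(Z^2)=(d-1)/d^2$, and summing over the signs gives $\avg(WZ)=\avg(Z^3)=0$. Thus
\begin{equation}\label{sphere}
\Phi(\delta Y_y)=\Phi_0-\frac{|\kappa|t^7}{d^2}\sum_{i,j}A_{ij}y_i^2y_j^2+O(t^8d^{24}),
\end{equation}
and \eqref{ms} gives the upper bound. Since $\avg(S^2)=1/d$, formula \eqref{taylor} also gives $\Phi(0)-\Phi(\delta Y_y)=c_2\delta^2/d^2+O(t^5)$. For the lower bound it is therefore enough to consider rank-one matrices $X$ with
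\begin{equation}\label{gain}
\Phi(X)\le\Phi(0)-c_2\delta^2/(2d^2).
\end{equation}

\paragraph{Step 2: removing large entries.}
Write $\bar x=\min(|x|,1)$. Let $h_{ab}(x)$ be the term of $\Phi$ in position $(a,b)$ when $X_{ab}=x$, minus its value when $X_{ab}=0$. The function $x\mapsto g(x-\delta S_{ab})-g(x)+\varepsilon W_{ab}\psi(x-\delta S_{ab})$ and its derivative are $O(\delta)$. By Lemma~\ref{lemkernel} there is thus a constant $K>0$ such that
\begin{equation}\label{hbound}
h_{ab}(x)\ge c_0\,\bar x\,(\bar x-K\delta)\qquad\text{for all }x .
\end{equation}
As long as the sum of the $h_{ab}(X_{ab})$ over some row or column is positive, replace that row or column of $X$ by zero. This lowers $\Phi$, does not raise the rank, and stops after at most $2n$ steps. Afterwards, \eqref{hbound} and the Cauchy--Schwarz inequality show that the mean of $\bar X$ over each row and each column is at most $K\delta$. On the other hand, \eqref{gain} and \eqref{hbound} give $\avg(\bar X)\ge\theta\delta$, where $\theta=c_2/(2c_0Kd^2)$.

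Let $X_{a^*b^*}$ be an entry of largest absolute value, and let $H=4K^2/\theta$; note that $H\delta<1$. Call column $b$ bad if $|X_{a^*b}|>H\delta$, and row $a$ bad if $|X_{ab^*}|>H\delta$. At most a fraction $K/H$ of the rows, and of the columns, is bad. Together they contribute at most $2K^2\delta/H=\theta\delta/2$ to $\avg(\bar X)$. Hence $|X_{ab}|\ge\theta\delta/2$ for some row $a$ and column $b$ that are not bad. As $X$ has rank one,
\[
|X_{a^*b^*}|=\frac{|X_{a^*b}|\,|X_{ab^*}|}{|X_{ab}|}\le\frac{2H^2\delta}{\theta}=O(d^6\delta).
\]
So \eqref{taylor} applies to $Y=X/\delta$.

\paragraph{Step 3: comparison with the sphere.}
We have $S/n=P/d$, where $P$ is the orthogonal projector onto the $d$-dimensional space of vectors with entries $\sigma y_i$. The matrices $Y_y/n$ are the matrices $ww^T/d$ with $w$ a unit vector in this space. Write $Y/n=s\,uv^T$ with $s>0$ and unit vectors $u,v$. Choose $w$ bisecting the angle between $Pu$ and $Pv$ (arbitrarily if one of them is zero), so that $(w^Tu)(w^Tv)\ge u^TPv$. Let $y$ correspond to $w$, and let $\Delta=\|s\,uv^T-ww^T/d\|_F$, so that $\Delta^2=\avg((Y-Y_y)^2)$. Then
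\[
\avg(Z^2)-\frac{d-1}{d^2}=s^2-\frac{2s}{d}\,u^TPv+\frac1{d^2}\ge\Delta^2 .
\]
Let $Q=I-P$. Since $W$ does not depend on the signs, the matrix products $WP$ and $PW$ vanish. Moreover $\|W/n\|_2\le1$, and both $s\|Qu\|_2$ and $s\|Qv\|_2$ are at most $\Delta$. Hence
\[
|\avg(WZ)|=s\,|(Qu)^T(W/n)(Qv)|\le\min(s,\Delta^2/s)\le2d\Delta^2 .
\]
The last inequality is clear if $s\ge1/(2d)$, and otherwise follows from $\Delta\ge|s-1/d|$. Finally, replacing $Y$ by $Y_y$ changes $\avg(Z^3)$ and $\avg(WZ^2)$ by $O(d^{12}\Delta)$. By \eqref{taylor},
\[
\Phi(\delta Y)-\Phi(\delta Y_y)\ge\tfrac12c_2t^4\Delta^2-O(t^6d^{12}\Delta)-O(t^8d^{24})\ge-O(t^8d^{24}).
\]
The lower bound now follows from \eqref{sphere} and \eqref{ms}.
\end{proof}

Because $f$ need not be computable, NP-hardness in Theorems~\ref{thone} and~\ref{thall} is meant with respect to deterministic polynomial-time Turing reductions.

\begin{theorem}\label{thone}
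Let $f$ be a loss that is neither trivial nor quadratic. It is NP-hard to compute $\opt_f(M,1)$ within an additive error of $1$, even for $n\times n$ rational matrices whose entries are bounded by a constant and have a common denominator at most $n$.
\end{theorem}

\begin{proof}
From an instance of an NP-complete problem we construct a prime $q$ of polynomial magnitude, a matrix $M$ and a threshold $\tau=O(n^2)$ such that, with $\eta=1/q$,
\begin{itemize}
\item[(Y)] for a yes-instance, $\opt_f(M,1)\le\tau$;
\item[(N)] for a no-instance, $\sum_{a,b}f(M_{ab}-X'_{ab})\ge\tau+3$ whenever $X'$ is entrywise within $\eta$ of a matrix $X$ of rank at most one.
\end{itemize}
The tolerance $\eta$ will be needed in Section~\ref{sechigh}. The construction uses approximations, within $1/q$, of finitely many real constants that depend only on $f$. We remove this assumption at the end.

For a truncation $\varphi$ of $f$, let $\varphi_\eta(z)=\min_{|z'-z|\le\eta}\varphi(z')$. This is again a bounded loss, and in (N) we have $f(M_{ab}-X'_{ab})\ge\varphi_\eta(M_{ab}-X_{ab})$.

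\paragraph{Case 1: $f(0^-)=0$ or $f(0^+)=0$.}
Replacing $f(z)$ by $f(-z)$ and $M$ by $-M$ if necessary, assume $f(0^-)=0$. We reduce from the question whether $\omega\ge k$, where $2\le k\le d$. Take a prime $q$ between $d^{450}$ and $2d^{450}$, and $N=q^2$.

The block in position $((i,\sigma),(j,\sigma'))$ should imitate the distribution $(1-\varepsilon W)\mu_0+\varepsilon W\mu_1$ shifted by $\delta S$. Its distribution function is Lipschitz and piecewise polynomial, and can be evaluated within $O(1/q)$ from the approximate centers and radii of $\mu_0$ and $\mu_1$. Taking approximate quantiles, we obtain multiples $a_0,\dots,a_{q-1}$ of $1/q$ in $[2-L,L-2]$ whose empirical distribution gives every interval the correct mass up to $O(1/q)$. We fill the block as in Lemma~\ref{lemblock}.

The sublevel sets of $\varphi$ are intervals, and those of $\varphi_\eta$ are the same intervals enlarged by $\eta$. Integrating over the levels and applying Lemma~\ref{lemblock} to each block, we find that for every $X$ of rank at most one, both $\avg\varphi(M-X)$ and $\avg\varphi_\eta(M-X)$ equal
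\[
\Phi(X)+O(q^{-1/2}\log q).
\]
If $X$ has entries in $[-1,1]$, then $f(M-X)=\varphi(M-X)$. Let $\tau/n^2$ be an approximation within $O(1/q)$ of
\[
\Phi_0-\frac{|\kappa|t^7}{d^2}\Big(1-\frac1k-\frac1{2d^2}\Big).
\]
If $\omega<k$, then $1/\omega\ge1/k+1/d^2$. So the main term in Lemma~\ref{lemclique} is below this number if $\omega\ge k$ and above it otherwise, in both cases by at least $|\kappa|t^7/(2d^4)=|\kappa|d^{-214}/2$. All error terms are $O(d^{-216})$, and $n^2d^{-214}\to\infty$. This proves (Y) and (N).

\paragraph{Case 2: $b=\min(f(0^-),f(0^+))>0$.}
By~\cite[Theorem~1]{GV}, it is NP-hard to decide, for a $\{-1,+1\}$ matrix $A$ and an integer $k$, whether $\|A\|_{\infty\to1}\ge k$. Here $\|A\|_{\infty\to1}$ is the maximum of $u^TAv$ over sign vectors $u,v$. By repeating rows and columns, we may assume that $A$ is $d\times d$ with $d$ large.

For $s>0$ put $f_\pm=f(\pm2s)$, $p=f_-/(f_-+f_+)$ and $c=f_-f_+/(f_-+f_+)$. As $s\to0$, the number $c$ tends to a limit smaller than $b$. Monotone functions are differentiable almost everywhere, so we can fix $s$ such that $c<b$ and $f$ is differentiable at $\pm2s$. Fix a rational $\varepsilon>0$ with $0<p\pm\varepsilon<1$ and $c+\varepsilon f_\pm<b$, and let $\varphi$ be the truncation of $f$ at $3s$.

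Take a prime $q$ between $d^5$ and $2d^5$, and a multiple $\tilde s=s+O(1/q)$ of $1/q$. Build block $(i,j)$ of $M$ by Lemma~\ref{lemblock}, with a fraction $p+\varepsilon A_{ij}+O(1/q)$ of the $a_\ell$ equal to $\tilde s$ and the others equal to $-\tilde s$. Up to $O(1/q)$, the mean of $\varphi_\eta(a_\ell-x)$ over $\ell$ is $c-\varepsilon A_{ij}f_-$ if $|x-\tilde s|\le\eta$, and $c+\varepsilon A_{ij}f_+$ if $|x+\tilde s|\le\eta$. For every other $x$ it is at least $b$. So it is always at least
\[
c+\tfrac{\varepsilon}{2}A_{ij}\big(f_+-f_--\zeta\,(f_++f_-)\big)-O(1/q),
\]
where $\zeta=\pm1$ is the sign of $x$, chosen freely if $x=0$. For $x=\pm\tilde s$ equality holds up to $O(1/q)$, also with $\varphi$ in place of $\varphi_\eta$, and $\varphi=f$ on the residuals. The signs of a rank-one matrix can be chosen to form a rank-one sign matrix, and the largest mean of $A_{ij}\zeta$ over such matrices is $\|A\|_{\infty\to1}/d^2$. By Lemma~\ref{lemblock},
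\[
c+\tfrac\varepsilon2(f_+-f_-)\avg(A)-\frac{\varepsilon(f_++f_-)}{2d^2}\|A\|_{\infty\to1}
\]
is therefore, up to $O(d^{-5/2}\log d)$, both an upper bound on $\opt_f(M,1)/n^2$ and a lower bound on $\avg\varphi_\eta(M-X)$ for $\rank(X)\le1$. We obtain $\tau/n^2$ by replacing $\|A\|_{\infty\to1}$ with $k-\frac12$.

\paragraph{Removing the constants.}
We use the argument of Karp and Lipton~\cite{KL} for logarithmic advice. Given a Boolean formula, one list of approximations, with logarithmically many bits, is accurate enough for the formula and for all formulas obtained from it by fixing variables. There are polynomially many candidate lists. For each one, we try to build a satisfying assignment one variable at a time, using the reduction (with a polynomial time limit) and the oracle for $\opt_f$. We accept if one of the resulting assignments satisfies the formula. A wrong list cannot cause a false acceptance, and the right list finds an assignment if there is one.
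\end{proof}

The optimal values in Theorem~\ref{thone} are $O(n^2)$, so a relative error of order $n^{-2}$ is already out of reach.

\begin{corollary}
Rank-one $\ell_p$-LRA is NP-hard for every $p\in[0,\infty)$ other than $2$. Unless P${}={}$NP, the optimal value of rank-one $f$-LRA has no fully polynomial approximation scheme for any loss that is neither trivial nor quadratic.
\end{corollary}

\section{$\ell_1$-LRA of square matrices with rank $n-2$}\label{sectwo}

The cheapest way, in the $\ell_1$-norm, to make a square matrix singular is to change a single entry. We now show that lowering the rank by two is hard. The points
\begin{equation}\label{circle}
\Big(\frac{1-s^2}{1+s^2},\frac{2s}{1+s^2}\Big),\qquad s=\frac{j}{J+1},\quad j=1,\dots,J,
\end{equation}
are rational unit vectors in the first quadrant. Their angles with each other and with the axes are at least $1/(J+1)$.

\begin{theorem}\label{thsquare}
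Given $M\in\mathbb{Q}^{n\times n}$ and $\tau\in\mathbb{Q}$, it is NP-hard to decide whether $\opt_1(M,n-2)\le\tau$.
\end{theorem}

\begin{proof}
Let $A$ be the adjacency matrix of a graph with $d$ vertices and clique number $\omega\ge2$, and let $n=2d$. The graph with adjacency matrix $\tilde A=\left(\begin{smallmatrix}A&A\\A&A\end{smallmatrix}\right)$ has the same clique number. Let $v_1,\dots,v_d$ be the points \eqref{circle} for $J=d$, let $v_{d+i}$ be $v_i$ rotated by a right angle, and let $V\in\R^{n\times2}$ have rows $v_a^T$. For $a\ne b$ we have $|v_a^Tv_b|\le1-\gamma$ with $\gamma=\Omega(d^{-2})$, and $|v_a^Tv_b|=\Omega(1/d)$ if $\tilde A_{ab}=1$.

Below, $O(\cdot)$ hides factors that are polynomial in $d$ and independent of $\varepsilon$, and $\varepsilon$ is a sufficiently small inverse polynomial. Define the symmetric matrix $R$ by $R_{ab}=1/(v_a^Tv_b)$ if $\tilde A_{ab}=1$, $R_{aa}=\lambda$, and $R_{ab}=0$ otherwise. Among the $n+1$ values $\lambda\in\{0,\varepsilon/n,\dots,\varepsilon\}$, pick one for which $VV^T+\varepsilon R$ is invertible, and set
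\[
M=(VV^T+\varepsilon R)^{-1}.
\]
The theorem follows from the claim that
\begin{equation}\label{claim}
\opt_1(M,n-2)=2-4\varepsilon(1-1/\omega)+O(\varepsilon^2).
\end{equation}

For $\|E\|_1\le3$, let $F=E(I-\varepsilon RE)^{-1}=E+\varepsilon ERE+O(\varepsilon^2)$. Then $M^{-1}(M-E)(I-\varepsilon RE)^{-1}=I-VV^TF$, whose kernel has the same dimension as that of $I_2-V^TFV$. Hence
\begin{equation}\label{feas}
\rank(M-E)\le n-2\quad\iff\quad V^TFV=I_2 .
\end{equation}
Also, for $D=\diag(x)$ with $x$ bounded, $\tr(V^TDRDV)=x^T\tilde Ax+O(\varepsilon)$.

\emph{Lower bound.} Let $E$ satisfy \eqref{feas}; we may assume $\|E\|_1\le2$. Put $x_a=\max(E_{aa},0)$, $D=\diag(x)$ and $\rho=\|E-D\|_1$. Then $\tr(V^TEV)=\sum_{a,b}E_{ab}v_a^Tv_b\le\|E\|_1-\gamma\rho$. Taking the trace in \eqref{feas} and using \eqref{ms},
\[
2\le\|E\|_1-\gamma\rho+\varepsilon x^T\tilde Ax+O(\varepsilon\rho)+O(\varepsilon^2)\le\|E\|_1+4\varepsilon(1-1/\omega)+O(\varepsilon^2).
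\]

\emph{Upper bound.} Let $x_a=1/\omega$ on both copies of the vertices of a maximum clique and $x_a=0$ elsewhere, and let $D=\diag(x)$. Then $V^TDV=I_2$ and $x^T\tilde Ax=4(1-1/\omega)$. For two vertices $i,j$ of the clique, the matrices $v_av_a^T$ with $a\in\{i,d+i,j\}$ form a basis of the symmetric $2\times2$ matrices, with polynomial condition number. So there is a diagonal matrix $Z=O(1)$, supported on these three indices, with $V^TZV=V^TDRDV$. Taking traces, $\tr Z=x^T\tilde Ax+O(\varepsilon)$. The matrix $F=D+\varepsilon(DRD-Z)$ satisfies $V^TFV=I_2$, and it corresponds to
\[
E=(I+\varepsilon FR)^{-1}F=D-\varepsilon Z+O(\varepsilon^2).
\]
Since $D-\varepsilon Z$ is nonnegative, $\|E\|_1=2-\varepsilon\tr Z+O(\varepsilon^2)$. This proves \eqref{claim}.
\end{proof}

\section{$\ell_1$-LRA and the existential theory of the reals}\label{secer}

Deciding whether $\opt_1(M,r)\le\tau$, or whether $\opt_1(M,r)<\tau$, is clearly in $\ER$. We prove hardness at the two ends of the range of ranks. Completeness for $\ER$ is known for related problems in which prescribed entries must be matched exactly~\cite{Sh,TVX}; in $\ell_1$-LRA every entry may be changed at the same price. We use two $\ER$-complete problems.
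\begin{quote}
(ETR-INV~\cite{AAM}) Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, is there a solution with all variables in $[1/2,2]$?

(ORDER TYPE~\cite{Mn,Shor}) Given a sign $+$ or $-$ for each triple of indices, are there points in the plane whose triples have these orientations?
\end{quote}

\begin{theorem}\label{thco}
For rational $m\times n$ matrices with $m\ge n$, deciding whether $\opt_1(M,n-2)\le\tau$ is $\ER$-complete. So is deciding whether $\opt_1(M,n-2)<\tau$.
\end{theorem}

\begin{proof}
We have $\rank(M-E)\le n-2$ if and only if $EV=MV$ for some $V\in\R^{n\times2}$ of rank two. Minimizing over each row of $E$ for fixed $V$ gives
\begin{equation}\label{polygon}
\opt_1(M,n-2)=\min_{v_1,\dots,v_n\text{ spanning }\R^2}\ \sum_i\Big\|\sum_jM_{ij}v_j\Big\|_K,
\end{equation}
where $\|\cdot\|_K$ is the norm with unit ball $K=\conv\{\pm v_1,\dots,\pm v_n\}$. We describe a row of $M$ by the corresponding linear combination of the $v_j$. Let $w$ be such a combination, and let $p$ be zero or one of the $v_j$. The \emph{test} $w\in[0,p]$ consists of the two rows $w$ and $p-w$. It costs at least $\|p\|_K$, and exactly that much if $w$ lies on the segment $[0,p]$.

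\paragraph{Encoding a system.}
Consider variables $\xi_1,\dots,\xi_s\in[0,1]$ subject to affine equations and to product equations $\xi_a\xi_b=\xi_c$. We use $n=2s+3$ vectors, named $e,e',p_0$ and $p_i,p_i'$ for $1\le i\le s$. Assign to the last $2s+1$ of them distinct points $(\alpha_0,\beta_0)$, $(\alpha_i,\beta_i)$, $(\alpha'_i,\beta'_i)$ from \eqref{circle}. For a small rational $\eta>0$ define
\[
z_i=(p_i-\alpha_ie-\beta_ie')/\eta\quad(0\le i\le s),\qquad z_i'=(p_i'-\alpha_i'e-\beta_i'e')/\eta\quad(1\le i\le s).
\]
The tests are:
\begin{itemize}
\item $z_0\in[0,0]$;
\item for each variable: $z_i\in[0,e]$, $\ z_i'\in[0,e']$ and $\alpha_0z_i+\beta_0z_i'\in[0,p_0]$;
\item for each equation $\sum_ic_i\xi_i=c$: $\ \sum_ic_iz_i-ce\in[0,0]$;
\item for each equation $\xi_a\xi_b=\xi_c$: $\ \alpha_az_b+\eta z_c+\beta_az_b'\in[0,p_a]$.
\end{itemize}
Let $\tau$ be the number of tests with $p\ne0$; it does not depend on $\eta$. Given a solution $\xi$, take a basis $e,e'$ and choose the other vectors so that $z_0=0$, $z_i=\xi_ie$ and $z_i'=\xi_ie'$. All tests hold (in the last one the left-hand side is $\xi_bp_a$), so the cost is at most $\tau$.

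Conversely, suppose that the tests cost $\tau+\Xi$ with $\Xi\le1$. Every $z_i$ and $z_i'$ is a row, so it lies in $(\tau+1)K$. Let $K_0$ be the polygon obtained from $K$ by replacing $p_i$ with $\alpha_ie+\beta_ie'$, and likewise for $p_i'$. Then $K\subseteq K_0+\eta(\tau+1)K$, and comparing support functions gives $K\subseteq2K_0$ if $\eta(\tau+1)\le1/2$. In particular $e,e'$ is a basis. Since \eqref{polygon} is invariant under changes of basis, we take it to be the standard one. Each vector is now within Euclidean distance $2\eta(\tau+1)$ of its assigned point on the unit circle. We fix $\eta$ to be a small constant times $1/((\tau+1)n^2)$. Then every vector is a vertex of $K$, with exterior angle $\Omega(1/n)$. Hence each test with $p\ne0$ costs at least $1$, so $\Xi\ge0$ and no test exceeds its minimum cost by more than $\Xi$.

From now on, $O(\cdot)$ hides computable factors of polynomial bit size. For a test with $p\neq 0$, let $h_1,h_2$ be the linear forms equal to $1$ on the two edges of $K$ at $p$. From $|h_1|,|h_2|\le\|\cdot\|_K$ we get
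\[
\Xi\ge\|w\|_K+\|p-w\|_K-1\ge\max\big(|h_1(w)-h_2(w)|,\ |h_1(w)|+|1-h_1(w)|-1\big).
\]
So $w$ is within $O(\Xi)$ of $[0,p]$, and the same is clear when $p=0$. There are thus $\xi_i,\xi_i'\in[0,1]$ with $z_i=\xi_ie+O(\Xi)$ and $z_i'=\xi_i'e'+O(\Xi)$, while $z_0=O(\Xi)$. Moreover $\det(p,w)=O(\Xi)$ in every test. In the test against $p_0$, this determinant is $\alpha_0\beta_0(\xi_i'-\xi_i)+O(\Xi)$, so $\xi_i'=\xi_i+O(\Xi)$. In a product test it is then $\eta\beta_a(\xi_a\xi_b-\xi_c)+O(\Xi)$. Hence \emph{$\xi$ satisfies every equation up to $O(\Xi)$}.

It follows that $\opt_1(M,n-2)\le\tau$ if and only if the system is solvable. An instance of ETR-INV becomes such a system once we halve the variables and introduce slack variables for the lower bounds. This proves the first statement.

\paragraph{The strict inequality.}
In ORDER TYPE we may take the points in $[0,1]^2$. Each condition then reads $Q_k>0$, where $Q_k$ is a signed sum of six products of coordinates and $|Q_k|\le1$. Introduce variables for the coordinates and their products, a margin $\xi_1$, and a slack variable $s_k$ with the affine equation $Q_k=\xi_1+s_k$ for each $k$. A yes-instance gives a solution with $\xi_1>0$. For a no-instance, any $\xi\in[0,1]^s$ that satisfies all equations up to $\nu$ has $\xi_1\le7\nu$.

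Append to $M$ the row $\gamma(e-z_1)$, with $0<\gamma\le1$. For a yes-instance the optimal cost is at most $\tau+\gamma(1-\xi_1)<\tau+\gamma$. For a no-instance, either $\Xi>1$, or $z_1=O(\Xi)$ and the cost is at least $\tau+\Xi+\gamma(1-O(\Xi))$. For a sufficiently small $\gamma$ of polynomial bit size, the cost is at least $\tau+\gamma$ in both cases.
\end{proof}

\begin{theorem}\label{thtwo}
Deciding whether $\opt_1(M,2)\le\tau$ is $\ER$-complete.
\end{theorem}

\begin{proof}
Take an instance of ETR-INV and a small rational $\eta>0$. Implied constants in this proof are absolute. Substitute $t_x=1+\eta x$. The equation $x+y=z$ becomes $t_x+t_y=t_z+1$. The equation $xy=1$ becomes the pair $t_xt_y=s\cdot1$ and $t_x+t_y=s+(1-\eta^2)$, with a new variable $s$. Treating constants as variables whose range is a point, we obtain variables ranging over intervals within $O(\eta)$ of $1$, and equations of the forms $t_1+t_2=t_3+t_4$ and $t_1t_4=t_2t_3$.

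\paragraph{An interval problem.}
We encode this system by row vectors $u_i\in\R^2$, column vectors $v_j\in\R^2$ and conditions $u_i^Tv_j\in[a_{ij},b_{ij}]$. A condition is \emph{exact} if $a_{ij}=b_{ij}$. Each vector has a \emph{nominal} value.

Two anchor rows and two anchor columns have products exactly $I_2$. After a change of basis, both pairs are the standard basis, which is their nominal value. The coordinates of any other vector are then its products with the anchors, so we can fix them or restrict their range. We fix a row $(1,-1)$ and a column $(1,-1)$. Each variable $t$ gets a column $(t,t)$, whose product with the row $(1,-1)$ must be zero and whose first coordinate must lie in the range of $t$. Each equation gets two columns, meant to be $(t_1,t_2)$ and $(t_3,t_4)$. The columns for variables and equations have nominal value $(1,1)$. Two of them, $v$ and $\tilde v$, can be linked by a new row $w$ in two ways.
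\begin{enumerate}
\item For $a\in\{(1,0),(0,1),(\frac12,\frac12)\}$, require $w^Tv=w^T\tilde v=1$ and that $w$ be orthogonal to the fixed column perpendicular to $a$. This expresses $a^Tv=a^T\tilde v$. The nominal value of $w$ is $a$.
\item Require $w_1=1$ and $w^Tv=w^T\tilde v=0$. This expresses that $v$ and $\tilde v$ are parallel. The nominal value of $w$ is $(1,-1)$.
\end{enumerate}
Links of the first kind tie the columns of an equation to its variables, and express $t_1+t_2=t_3+t_4$. Links of the second kind express $t_1t_4=t_2t_3$.

A solution of the system gives vectors within $O(\eta)$ of their nominal values. We can therefore give every remaining product an interval of radius $O(\eta)$ around its nominal value without losing that solution. The interval problem is thus feasible if and only if the instance of ETR-INV is. All intervals lie within $O(\eta)$ of the nominal products. Moreover, \emph{every row has exact conditions with two columns whose nominal values are distinct elements of $\{(1,0),(0,1),(1,1),(1,-1)\}$}.

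\paragraph{The matrix.}
Let $\Pi$ be the number of pairs $(i,j)$. Let $M$ consist of the blocks $\left(\begin{smallmatrix}a_{ij}&b_{ij}\\b_{ij}&a_{ij}\end{smallmatrix}\right)$, and let $\tau=2\sum_{i,j}(b_{ij}-a_{ij})=O(\Pi\eta)$. If the interval problem is feasible, duplicating every vector gives a matrix of rank two and cost $\tau$.

Conversely, let $X$ have rank at most two and cost at most $\tau$. Its entries are within $O(\Pi\eta)$ of the nominal products. Factor $X$ with row vectors $u_i,u_i'$ and column vectors $v_j,v_j'$ for block $(i,j)$. The anchor submatrix is close to $I_2$, so we may assume that the two unprimed anchor rows are the standard basis. Then $v_j$ and $v_j'$ are within $O(\Pi\eta)$ of their nominal value. Let $\Xi$ be the total cost of the exact blocks. Each exact block gives $|(u_i-u_i')^Tv_j|\le\Xi$. Two of them per row give $\|u_i-u_i'\|_2=O(\Xi)$. Any other block costs at least
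\[
(u_i^Tv_j-a_{ij})+(b_{ij}-u_i^Tv_j')+(b_{ij}-u_i'^Tv_j)+(u_i'^Tv_j'-a_{ij})
=2(b_{ij}-a_{ij})+(u_i-u_i')^T(v_j-v_j').
\]
The cost of $X$ is therefore at least $\tau+\Xi-O(\Pi^2\eta\,\Xi)$. With $\eta$ a small constant times $\Pi^{-2}$, this forces $\Xi=0$ and $u_i=u_i'$. Block $(i,j)$ now costs the sum of $|x-a_{ij}|+|x-b_{ij}|$ over $x=u_i^Tv_j$ and $x=u_i^Tv_j'$. A total of at most $\tau$ forces $u_i^Tv_j\in[a_{ij},b_{ij}]$ for all $i,j$.
\end{proof}

\begin{remark}[Robust PCA]\label{reml0}
Rank-three $\ell_0$-LRA is $\ER$-complete too. Membership is noted in~\cite{SCM}. By~\cite{Sh}, it is $\ER$-hard to decide whether a partial rational matrix has a real completion of rank at most three. Suppose that $h$ entries are missing. Replace each given entry by a constant $N\times N$ block, and each missing one by the Cauchy block $(1/(\alpha+\beta))_{\alpha,\beta\le N}$. A completion yields an approximation with at most $hN^2$ errors. Suppose there is none, and let $\rank(X)\le3$. Every choice of one row and one column from each group exposes an error in a constant block, so by averaging these blocks contain at least $N^2$ errors. All minors of a Cauchy block are nonzero, so the positions where $X$ agrees with it contain no $4\times4$ submatrix, and their number is $O(N^{7/4})$ by~\cite{KST}. In total $X$ makes at least $(h+1)N^2-O(hN^{7/4})$ errors. This exceeds $hN^2$ when $N$ is a large multiple of $h^4$.
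\end{remark}

\section{Approximations of arbitrary rank}\label{sechigh}

We now let the target rank be a function $r(n)$, computable in time polynomial in $n$. Conditions on $r(n)$ are only required for large $n$. Both proofs append a large diagonal block and take a Schur complement; large diagonal entries were used for $\ell_1$-LRA in~\cite{SWZ17}. A bounded loss allows one to ignore a large entry at bounded cost, so for general losses the block has to be redundant.

\begin{theorem}\label{thall}
Let $f$ be a loss that is neither trivial nor quadratic, let $\gamma>0$, and let $1\le r(n)\le n-n^\gamma$. It is NP-hard to compute $\opt_f(M,r(n))$ within an additive error of $1$ for $M\in\mathbb{Q}^{n\times n}$.
\end{theorem}

\begin{proof}
Let $M_0$, of order $n_0$, together with $\tau$ and $\eta$, satisfy (Y) and (N) in the proof of Theorem~\ref{thone}. Fix an integer $R$ with $f(\pm R)>0$, and an integer $K=O(n_0^2)$ with $Kf(\pm R)\ge\tau+3$. Choose $n$ polynomial in $n_0$ with $n^\gamma\ge n_0+K$, and let $k=r(n)-1$. Then $n-n_0\ge k+K$.

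Let $V$ be the $(n-n_0)\times k$ Vandermonde matrix $V_{ij}=i^{j-1}$, and $C=VV^T$ (so $C=0$ if $k=0$). Every $k\times k$ submatrix of $C$ is a nonsingular integer matrix. By Cramer's rule, its inverse has spectral norm at most some computable $\Gamma$ of polynomial bit size. Set
\[
M=\diag(M_0,\,TC),\qquad T=\Gamma\big(nR+(nR)^2/\eta\big).
\]
For a yes-instance, $\opt_f(M,k+1)\le\tau$.

For a no-instance, suppose that $X$ has rank at most $k+1$ and cost less than $\tau+3$. At most $K$ entries of $M-X$ exceed $R$ in absolute value. We can therefore select $k$ rows and $k$ columns of the second block that contain none of them. With the rows and columns of $M_0$, they determine a submatrix $\left(\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right)$ of $X$ in which $\|X_{12}\|_2,\|X_{21}\|_2\le nR$ and $\sigma_{\min}(X_{22})\ge T/\Gamma-nR$. The Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$ has rank at most one and is entrywise within $\eta$ of $X_{11}$. This contradicts (N). The constants are removed as in Theorem~\ref{thone}.
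\end{proof}

\begin{remark}[The range of ranks is essentially optimal]
The bound $n-n^\gamma$ cannot be replaced by $n-n^{o(1)}$ unless the Exponential Time Hypothesis fails. Indeed, the rank of a square matrix can be brought down to $n-k$ by changing at most $k^2$ entries~\cite{Val}. For each set of at most $k^2$ positions, feasibility means that the $k$ lowest coefficients of the characteristic polynomial of $(M-E)^T(M-E)$ vanish for some $E$ supported there. This is a system of degree at most $2n$ in at most $k^2$ unknowns. By~\cite{Ren}, $\ell_0$-LRA with $r=n-k$ is thus solvable in time $n^{O(k^2)}$ times a polynomial in the input size. In particular, for square matrices and $r=n-2$, the $\ell_0$ problem is polynomial while its convex surrogate $\ell_1$ is NP-hard.
\end{remark}

\begin{theorem}\label{thl1}
Consider the problem of deciding whether $\opt_1(M,r(n))\le\tau$, for $M\in\mathbb{Q}^{m\times n}$ with $m\ge n$.
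\begin{enumerate}
\item If $1\le r(n)\le n-2$, it is NP-hard, even for $m=n$.
\item If $2\le r(n)\le n-2$, it is $\ER$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Appending zero rows or columns does not change $\opt_1(M,r)$. We claim that also
\[
\opt_1(\diag(M,T),r+1)=\opt_1(M,r)\qquad\text{if }T>2\opt_1(M,r).
\]
The inequality $\le$ is clear. Let $\left(\begin{smallmatrix}X&x\\y^T&z\end{smallmatrix}\right)$ be optimal for the left-hand side. Then $|z|>\opt_1(M,r)\ge\|y\|_1$. So $X-xy^T/z$ has rank at most $r$ and distance at most $\|M-X\|_1+\|x\|_1$ from $M$, which proves the claim. The value $T=2\|M\|_1+1$ can be reused any number of times.

From an instance of the source problem, build two equivalent instances of $\ell_1$-LRA. The first has target rank one in part~1, by~\cite[Theorem~3]{GV}, and rank two in part~2, by Theorem~\ref{thtwo}. The second has target rank two less than its number of columns, by Theorem~\ref{thsquare} or Theorem~\ref{thco}. Choose $n$ of polynomial size and at least twice every dimension of these instances. Use the first instance if $r(n)\le n/2$ and the second otherwise. Append diagonal entries $T$ until the target rank is $r(n)$. The number of columns is then at most $n/2+r(n)$ in the first case and $r(n)+2$ in the second, hence at most $n$; in part~1 the same holds for the number of rows. Zero rows and columns complete the construction.
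\end{proof}

\section{Conclusion and future work}

We have proved the following.
\begin{itemize}
\item Apart from trivial losses, least squares is the only loss for which low-rank approximation is tractable, unless P${}={}$NP. This holds for every rank from $1$ to $n-n^\gamma$ (Theorems~\ref{thone} and~\ref{thall}).
\item For $\ell_1$-LRA, the best-fit hyperplane problem of~\cite{BD} is the only tractable nontrivial rank, and every rank from $2$ to $\min(m,n)-2$ is $\ER$-complete (Theorem~\ref{thl1}). Robust PCA is $\ER$-complete as well (Remark~\ref{reml0}).
\end{itemize}

Several questions remain. The gap in Theorem~\ref{thone} is inverse polynomial, with an exponent that we did not try to improve. A constant relative gap is impossible in this generality at fixed rank, because of the schemes in~\cite{ABH,Ban,CA}, but it may hold for every nontrivial non-quadratic loss when the rank is part of the input. We do not know whether rank-one $\ell_1$-LRA is in NP, whether Theorem~\ref{thco} holds for square matrices, or whether $\ell_p$-LRA is $\ER$-hard for $p\notin\{0,1,2\}$. Finally, our losses depend only on the residual. A classification of losses $f(M_{ij},X_{ij})$ would have to include further tractable cases, such as the Kullback--Leibler divergence in rank one.

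\end{document}
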